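# Voting thresholds for model aggregation in sparse Poisson vector autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

Model aggregation, proposed by Ruiz (2020) as a replacement for cross validation, selects a LASSO support on each of $J$ folds and keeps the edges chosen by at least a fraction $\gamma$ of the folds. This paper determines which $\gamma$ make the method consistent and how much data it then requires. The results concern first-order Poisson vector autoregressions that satisfy Ruiz's graphical stability constraint and have at most one edge leaving each node. Folds are consecutive blocks, penalties range up to $T^{2/3}$, and the series length $T$ tends to infinity first.

Let $q\ge2$ edges be absent. For the standardized LASSO, the error probability vanishes as $J\to\infty$ if and only if
$$\gamma\ \ge\ 1-\binom{2q}{q}4^{-q}.$$
No choice of penalty weights lowers this threshold, and support aggregation raises it to $1-2^{-q}$.

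As the permitted error level tends to zero, the best tuned standardized method needs $(2+o(1))\sqrt{\pi q}\,\log q$ times as much data as Wald tests to detect a weak edge, where $o(1)$ refers to large $q$. With support aggregation the factor is $(4\log 2+o(1))\,q2^q$. Voting on each edge separately reduces it to at most $2\pi-3$. Finally, for the standardized LASSO, the number of dissenting folds that can be tolerated uniformly in $q$ is of order $\sqrt{J\log J}$.

## 1 Introduction

This paper studies the limits of a resampling method for selecting the edges of a Poisson generalized vector autoregressive (GVAR) process. Ruiz (2020, Chapter 4) introduced the method under the name *model aggregation* and found in simulations that it makes fewer false selections than cross validation. It performed best with *support aggregation*, a version of the bootstrapped LASSO (Bach, 2008). The thesis closes by suggesting the method as a remedy for the inconsistency of cross validation. Ruiz et al. (2023) develop it further and suggest starting with 10–20 folds and $\gamma\in(0.6,0.9)$. Neither work gives error bounds.

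The nearest theory treats other procedures. Cross validation by averaging is inconsistent for nested linear models of fixed dimension unless the test set dominates (Shao, 1993; Zhang, 1993). Feng and Yu (2019) apply dominant test sets to penalized paths, and Lei (2020) obtains consistency at ordinary split ratios by testing the differences in loss. Yang (2007) shows that majority voting over splits is consistent under conditions that make a single split consistent. For parametric candidates these conditions again require a dominant test set. Stability selection (Meinshausen and Bühlmann, 2010) votes over subsamples but has no validation step.

In model aggregation the test sets are small, and in fixed dimension a single fold typically overfits. Consistency must therefore come from the vote itself.

**Purpose and contributions.** The aim is to find how far tuning can improve model aggregation. The setting is that of the abstract, in which the information matrix is diagonal and the LASSO faces no difficulty from correlated predictors. The contributions are:

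1. the exact critical value of $\gamma$, for arbitrary penalty weights and for support aggregation (Proposition 4.3);
2. upper and lower bounds, matching for large $q$, on the data needed by the best choice of $J$ and $\gamma$ at small error levels (Proposition 4.4);
3. a modified vote whose data requirement stays within a constant factor of the optimum (Proposition 4.5);
4. for the standardized LASSO, the order of the tolerable fraction of dissenting folds for all $J$ and $q$ (Proposition 4.6).

Random walk fluctuation theory was applied to overfitting by Woodroofe (1982). The reduction to a Gaussian problem follows the local analysis of the LASSO by Knight and Fu (2000), and the measure of efficiency is in the spirit of Bahadur (1967).

**Organization.** Section 2 describes the processes and the algorithm. Section 3 derives the large-sample limit of the algorithm. Section 4 proves the main results, and Section 5 discusses their scope.

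## 2 Background

This section introduces the processes (Section 2.1), the selection method (Section 2.2), and the constant that governs the vote (Section 2.3). Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $z(x)=\Phi^{-1}(1-x)$. The symbol $\xi$ denotes a standard normal variable or vector.

### 2.1 Poisson GVAR(1) processes

Given the past, the components $X_{t,1},\dots,X_{t,M}$ are independent Poisson variables with rates
$$\mu_{t,m}=\exp\{\nu_m+a_m'X_{t-1}\}.$$
Let $A$ have rows $a_m'$. A nonzero entry $a_{mi}$ is an edge from $i$ to $m$. Let $S_0$ be the set of edges and $q=M^2-|S_0|$.

**Definition 2.1** *(Unbranched matrix).* $A$ is *unbranched* if each column has at most one nonzero entry, and no positive edge ends at a node where a positive edge begins.

The second requirement is the graphical constraint of Ruiz (2020, Proposition 3.7). In-degrees, intercepts and edge magnitudes are unrestricted.

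**Lemma 2.2.** *If $A$ is unbranched, the process has a unique stationary law, under which it is ergodic and $X_t$ and $\mu_t$ have all moments. After a linear change of parameters that only rescales each entry of $A$, the Fisher information per transition is the identity.*

*Proof.* A node where a positive edge begins has rate at most $e^{\nu_i}$. All such nodes equal zero at the next step with probability at least $\exp\{-\sum_i e^{\nu_i}\}$. In that case the following state is $0$ with at least the same probability. Doeblin's condition therefore holds.

Each rate is bounded by the exponential of a linear function of counts that are conditionally Poisson with bounded rates. Hence the rates, and so the counts, have all moments.

Distinct nodes have disjoint sets of parents, so independence of the components passes from $X_{t-1}$ to $X_t$. Starting at $0$ and taking the limit shows that the stationary components are independent. They remain independent when the law is weighted by $\mu_{t,m}$, which is a product of functions of single components. Put
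$$\bar x_{mi}=\frac{\mathbb E\mu_{t,m}X_{t-1,i}}{\mathbb E\mu_{t,m}},\qquad \sigma_{mi}^2=\mathbb E\,\mu_{t,m}(X_{t-1,i}-\bar x_{mi})^2>0 .$$
The likelihood separates by rows. The information is then the identity in the coordinates
$$\theta_{mi}=\sigma_{mi}a_{mi},\qquad \theta_{m0}=(\mathbb E\mu_{t,m})^{1/2}\Big(\nu_m+\sum_i\bar x_{mi}a_{mi}\Big).\qquad\square$$

### 2.2 Support selection by model aggregation

The method is Algorithm 4.2 of Ruiz (2020) with blockwise resampling. Divide the $T$ transitions into $J\ge2$ equal consecutive blocks. Fold $j$ tests on block $j$ and trains on the rest. The log-likelihood of a subsample is the sum over its transitions.

The LASSO maximizes the log-likelihood minus $\lambda\sum_e\omega_e|a_e|$, where the weights $\omega_e>0$ are fixed and intercepts are not penalized. The thesis uses $\omega_e=1$. Put $c_e=\sigma_e/\omega_e$, and call the LASSO *standardized* if the $c_e$ of the absent edges are all equal. This holds for $\omega_e=\sigma_e$. It also holds for $\omega_e=1$ when $A=0$ and the intercepts are equal.

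Each $\lambda\in(0,T^{2/3}]$ produces a candidate support in one of two ways.

- **Variant L (LASSO supports).** The candidate is the LASSO support on the training set.
- **Variant S (support aggregation).** The training set is cut into $B\ge2$ equal consecutive parts, with $B$ fixed. The candidate is the intersection of the $B$ LASSO supports obtained by omitting one part at a time.

Each candidate is refitted by maximum likelihood on the training set. The fold selects the candidate $S_j$ with the largest test log-likelihood. For $\gamma\in(0,1]$ the output is
$$\hat S=\{e:\ e\in S_j\text{ for at least }\gamma J\text{ folds}\}.$$
For convenience, $T$ is a multiple of $JB$, with $B=1$ in variant L.

### 2.3 Random walk persistence

For $d\in(0,\infty)^q$ define
$$K(d)=\Big\{w\in\mathbb R^q:\ \sum_{i\le k}d_iw_i\le0\ \text{ for }k=1,\dots,q\Big\},\qquad p(d)=\mathbb P(\xi\in K(d)).$$

The following form of the theorem of Sparre Andersen (1949) is the one-dimensional case of Kabluchko et al. (2017, Theorem 2.3). If a random vector in $\mathbb R^q$ has a density invariant under permutations and sign changes of the coordinates, then its partial sums are all negative with probability
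$$u_q=\binom{2q}{q}4^{-q}\sim(\pi q)^{-1/2}.$$

Index the absent edges by $1,\dots,q$ and define
$$u=\begin{cases}\min\ p\big(1/c_{(1)},\dots,1/c_{(q)}\big)&\text{in variant L},\\[2pt] 2^{-q}&\text{in variant S},\end{cases}\tag{2.1}$$
where the minimum is over all orderings $(1),\dots,(q)$ of the absent edges.

Apply the theorem to $(\xi_i/c_{(i)})_{i\le q}$ with a uniformly random ordering. It shows that the average over orderings of the probabilities in (2.1) is $u_q$. Every $K(d)$ also contains the negative orthant. Hence
$$2^{-q}\le u\le u_q,\qquad\text{and } u=u_q\text{ for the standardized variant L.}\tag{2.2}$$

## 3 Methods

This section reduces the algorithm to a problem about Brownian motion. Section 3.1 defines that problem and Section 3.2 proves convergence.

### 3.1 The limit experiment

Let $\mathbb B$ be a standard $q$-dimensional Brownian motion on $[0,1]$ with drift $h\in\mathbb R^q$. For a finite union of intervals $R$, let $\mathbb B(R)$ be the total increment over $R$ and put $Z(R)=\mathbb B(R)/|R|$. With $I_j=[(j-1)/J,\,j/J]$, define
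$$Z=\mathbb B(1),\qquad W_j=\sqrt J\,\mathbb B(I_j),\qquad Y_j=\frac1{J-1}\sum_{l\ne j}W_l=\frac{Z(I_j^c)}{\sqrt J}.$$
The $W_j$ are independent $N(h/\sqrt J,I_q)$ vectors.

Fold $j$ ranks the coordinates by decreasing *score*. The score of $i$ is $c_i|Z_i(I_j^c)|$ in variant L. In variant S it is $c_i\min_b|Z_i(R_{jb})|$, where $R_{j1},\dots,R_{jB}$ are the inner subsamples.

The candidates are the $q+1$ initial segments of the ranking. The fold selects the candidate $S_j^\infty$ that maximizes the gain
$$G_j(S)=\sum_{i\in S}\big(2Y_{ji}W_{ji}-Y_{ji}^2\big).$$
The fold *abstains* if $S_j^\infty=\varnothing$. Otherwise its selection contains its first-ranked coordinate. Let $\hat S^\infty$ be the set of coordinates selected by at least $\gamma J$ folds, and put
$$\operatorname{err}(J,\gamma)=\mathbb P_{h=0}(\hat S^\infty\ne\varnothing).$$

### 3.2 Convergence of the selected supports

**Proposition 3.1.** *Let $A$ be unbranched, let $X_0$ have its stationary law, and fix $J$ and $h$. Generate the data with each absent edge $i$ given the weight $h_i/(\sigma_i\sqrt T)$. As $T\to\infty$, the vector $(S_j)_{j\le J}$ converges in law to $(S_0\cup S_j^\infty)_{j\le J}$. In particular, for $h=0$,*
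$$\lim_{T\to\infty}\mathbb P(\hat S\ne S_0)=\operatorname{err}(J,\gamma).$$

*Proof.* Take $h=0$ first. Work in the coordinates of Lemma 2.2, with true value $\theta^0$. Identify each of the finitely many subsamples with a set $R\subset[0,1]$. Let $\ell_R$ be its log-likelihood, which is concave, and put $U_R=T^{-1/2}\nabla\ell_R(\theta^0)$. By the martingale central limit theorem, the $U_R$ converge jointly to the increments of a standard Brownian motion.

Since all moments are finite, $\max_{t\le T}|X_t|=o_p(T^{1/4})$. On the ball $|\theta-\theta^0|\le T^{-1/4}$, all rates therefore change by factors $1+o_p(1)$, uniformly in $t$ and $\theta$. The ergodic theorem gives
$$-T^{-1}\nabla^2\ell_R(\theta)=|R|\,I+o_p(1)\quad\text{uniformly on this ball.}\tag{3.1}$$

The penalty $\lambda\sum_e|\theta_e|/c_e$ is $O(\lambda)$-Lipschitz. By (3.1) and concavity, with probability tending to one the LASSO solution $\hat\theta$ is unique and satisfies
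$$|\hat\theta-\theta^0|=O_p(T^{-1/2}+\lambda/T)\quad\text{uniformly for }\lambda\le T^{2/3}.$$
So every candidate contains $S_0$. For an absent edge $i$, the optimality condition is
$$\sqrt T\,U_{R,i}-T|R|\hat\theta_i+o_p(\sqrt T+\lambda)\ \in\ (\lambda/c_i)\,\partial|\hat\theta_i|.$$
Writing $\lambda=\tau\sqrt T$, the edge is included exactly when $c_i|U_{R,i}|+o_p(1+\tau)>\tau$, uniformly in $\tau$. In variant S the intersection replaces $|U_{R,i}|$ by its minimum over the inner subsamples, which have equal lengths.

The limiting scores are almost surely distinct and positive. With probability tending to one, the candidates are therefore precisely the unions of $S_0$ with the initial segments of the ranking.

By (3.1), the refit on a support $S_0\cup S$ is $\theta^0+v/\sqrt T$, where $v=U_{I_j^c}/|I_j^c|+o_p(1)$ on the free coordinates and $v=0$ elsewhere. Also
$$\ell_{I_j}(\theta^0+v/\sqrt T)-\ell_{I_j}(\theta^0)=v'U_{I_j}-\frac{|v|^2}{2J}+o_p(1).$$
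Twice the test advantage of $S_0\cup S$ over $S_0$ thus converges to $G_j(S)$, jointly with the scores. Ties among the limiting gains have probability zero, which proves the claim for $h=0$.

The same expansion on the whole sample gives local asymptotic normality. For general $h$, contiguity preserves the $o_p$ terms, and Le Cam's third lemma adds the drift $h$ to the coordinates of the absent edges (van der Vaart, 1998, Chapter 6). $\square$

From here on all statements concern the limit experiment, and the superscript $\infty$ is dropped. Unless a drift is specified, $h=0$.

## 4 Results

Section 4.1 finds the critical threshold, and Section 4.2 finds the data required by the best tuning. Section 4.3 treats a modified vote. Section 4.4 lets $q$ vary with $J$. In Sections 4.1 and 4.2, $q\ge2$ and $u$ is given by (2.1), so $u\le3/8$.

### 4.1 The critical threshold

Each fold has its own ranking, and the rankings depend on the test data of the other folds. The first lemma removes this dependence by comparing every fold with a single ranking.

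**Lemma 4.1.** *Order the coordinates so that $c_{(i)}|Z_{(i)}|$ decreases, and put $\tilde W_{ji}=\operatorname{sign}(Z_{(i)})W_{j(i)}$. Fold $j$ abstains if $\tilde W_j\in K(1/c_{(1)},\dots,1/c_{(q)})$ in variant L, or if $\tilde W_j$ lies in the negative orthant in variant S.*

*Proof.* Write $w=W_j$ and $s=\sum_lW_l=\sqrt JZ$, so that $(J-1)Y_j=s-w$. For $\tau\ge0$ the function $y\mapsto y\mathbf 1\{|y|>\tau\}$ is nondecreasing. Considering the two signs of $w_i$ gives
$$w_i(s_i-w_i)\,\mathbf 1\{c_i|s_i-w_i|>\tau\}\ \le\ w_is_i\,\mathbf 1\{c_i|s_i|>\tau\}.\tag{4.1}$$

In variant L a nonempty candidate has the form $S=\{i:c_i|s_i-w_i|>\tau\}$. Summing (4.1) over all coordinates gives, for some $k\ge0$,
$$\frac{J-1}{2}\,G_j(S)<\sum_{i\le k}\big(c_{(i)}|s_{(i)}|\big)\frac{\tilde W_{ji}}{c_{(i)}}.\tag{4.2}$$
The factors in parentheses are positive and decreasing, and the partial sums of $\tilde W_{ji}/c_{(i)}$ are nonpositive. Summation by parts shows that the right side is nonpositive.

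In variant S, $w_i(s_i-w_i)\le0$ for every $i$, so every nonempty candidate has negative gain. $\square$

The second lemma describes the rankings that can occur when $J$ is large. For a continuous path $f$ with $f(0)=0$, define *limiting scores*
$$r_i(f)=c_i|f_i(1)|\quad\text{(variant L)},\qquad r_i(f)=c_i\min_b\frac{|f_i(R_b)|}{|R_b|}\quad\text{(variant S)},$$
where $R_b=[0,1]\setminus[(b-1)/B,\,b/B]$.

If $f_J\to f$ uniformly, the scores that fold $j$ computes from $f_J$ converge to $r(f)$, uniformly in $j$. This is because its subsamples differ from $[0,1]$, or from the $R_b$, by a bounded number of intervals of length at most $1/J$.

Call $f$ *regular* if its limiting scores are distinct and no $f_i(1)$ vanishes. For such a path, let $D(f)$ list the numbers $|f_i(1)|$ in order of decreasing score.

**Lemma 4.2.** *Every regular path has $p(D(f))>u$. The value $u$ is approached by regular paths that have $f(1)\in(0,\infty)^q$ and are linear on each interval $[(b-1)/B,\,b/B]$.*

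*Proof.* In variant L, $c_{(i)}D_i$ is strictly decreasing. Summation by parts gives $K(D)\supset K(1/c_{(1)},\dots,1/c_{(q)})$. The difference contains an open set: take $w_1$ near $-c_{(1)}$, $w_2$ slightly above $c_{(2)}$, and the other coordinates negative. Hence $p(D)>u$. To approach $u$, choose the minimizing ordering in (2.1), put $f_{(i)}(t)=t(1-i\epsilon)/c_{(i)}$, and let $\epsilon\downarrow0$.

In variant S, $K(D)$ contains the negative orthant and an open set on which $w_2>0$. Hence $p(D)>2^{-q}$.

To approach this value, note that the $B$ numbers $f_i(R_b)/|R_b|$ can be prescribed freely through the $B$ slopes of $f_i$, and that their average is $f_i(1)$. Set the first equal to $\epsilon/(ic_i)$. Give the others a common value that makes $f_i(1)=\epsilon^{-i}$. For small $\epsilon$ the scores are $\epsilon/i$, so $D=(\epsilon^{-1},\dots,\epsilon^{-q})$. As $\epsilon\downarrow0$, each partial sum of the $D_i\xi_i$ takes the sign of its last term. Thus $p(D)\to2^{-q}$. $\square$

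Write $\operatorname{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

**Proposition 4.3** *(Critical threshold). For $q\ge2$ and either variant:*

*(i) $\operatorname{err}(J,\gamma)\ge\operatorname{err}(J,1)>0$ for all $J$ and $\gamma$.*

*(ii) If $\gamma>1-u$, then $\operatorname{err}(J,\gamma)\le 2^q\,q!\,\exp\{-J\operatorname{kl}(1-\gamma,u)\}$.*

*(iii) As $J\to\infty$, $\operatorname{err}(J,\gamma)\to0$ if $\gamma\ge1-u$, and $\liminf\operatorname{err}(J,\gamma)>0$ if $\gamma<1-u$.*

*Proof.* (i) With positive probability $\mathbb B$ is uniformly as close as desired to $t\mapsto te_1$, where $e_1$ is the first basis vector. Every fold then ranks coordinate 1 first and has $G_j(\{1\})>0$. So every fold selects it.

(ii) An error requires that at most $(1-\gamma)J$ folds abstain. There are $2^qq!$ choices of ordering and signs in Lemma 4.1. Each defines a fixed cone of Gaussian measure at least $u$. On the error event, one of these cones contains at most $(1-\gamma)J$ of the independent vectors $W_j$. The union bound and the binomial Chernoff bound give the result.

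(iii) Use one path $\mathbb B$ for all $J$. It is almost surely regular. For large $J$ all folds therefore use its limiting ranking $(1),\dots,(q)$, and $Z(I_j^c)\to Z$ uniformly in $j$. Moreover,
$$\frac{\sqrt J}{2}\,G_j(\{(1),\dots,(k)\})=\sum_{i\le k}Z_{(i)}(I_j^c)\,W_{j(i)}+O(J^{-1/2}),$$
uniformly in $j$. The empirical law of $W_1,\dots,W_J$ converges weakly, in probability, to $N(0,I_q)$. The boundaries of the cones are null sets. Passing to almost surely convergent subsequences shows that the fraction of abstaining folds converges in probability to $p(D(\mathbb B))$.

When all folds share a ranking, an error occurs exactly when this fraction is at most $1-\gamma$. By Lemma 4.2, $p(D(\mathbb B))>u$ almost surely, which settles the case $\gamma\ge1-u$.

If $\gamma<1-u$, Lemma 4.2 supplies a regular $f$ with $p(D(f))<1-\gamma$. This inequality persists on a uniform neighborhood of $f$, which has positive probability. $\square$

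Part (i) also applies when $\gamma$ is tuned from the data, since every threshold retains the unanimous selections. By (2.2), the standardized LASSO has the lowest critical threshold among all penalty weights. Table 4.1 lists some values.

| $q$ | 2 | 8 | 32 | 100 | 400 |
|---|---|---|---|---|---|
| $1-u_q$ | 0.625 | 0.804 | 0.901 | 0.944 | 0.972 |

Table 4.1: Critical threshold for the standardized variant L, to three decimals.

An unbranched matrix has $q\ge M^2-M$. For $M\ge7$, therefore, no fixed $\gamma\le0.9$ makes the error vanish as $J\to\infty$.

### 4.2 Data required by the best tuning

A high threshold also makes true edges harder to retain. For a level $\alpha\in(0,1/2)$, let $h_*(\alpha)$ be the infimum of the numbers $h>0$ for which some pair $(J,\gamma)$ satisfies
$$\operatorname{err}(J,\gamma)\le\alpha,\qquad \mathbb P_{he_i}(i\in\hat S)\ge\tfrac12\quad\text{for every }i.\tag{4.3}$$
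By Proposition 3.1, the series length needed to detect a weak edge of given size is proportional to $h_*(\alpha)^2$.

The Neyman–Pearson lemma gives $h\ge z(\alpha)$ for any method. The Wald rule, which keeps $i$ when $|Z_i|>z(\alpha/2q)$, succeeds at $h=z(\alpha/2q)$. Both squares are asymptotic to $2\log(1/\alpha)$. The relative data requirement of model aggregation is therefore measured by
$$\rho_-=\liminf_{\alpha\to0}\frac{h_*(\alpha)^2}{2\log(1/\alpha)},\qquad \rho_+=\limsup_{\alpha\to0}\frac{h_*(\alpha)^2}{2\log(1/\alpha)}.$$
For $0<x<1/2$, define the finite and continuous function
$$\kappa(x)=\max_{s\ge0}\big\{-\log\Phi(z(x)-s)-s^2/2\big\}.$$

**Proposition 4.4** *(Cost of consistency). For $q\ge2$ and either variant,*
$$\frac{2z(u)^2}{\kappa(u)}\ \le\ \rho_-\ \le\ \rho_+\ \le\ \inf_{0<x<u}\frac{2z(x)^2}{\operatorname{kl}(x,u)}.$$
*Both bounds are asymptotic to $4u^{-1}\log(1/u)$ as $u\to0$. Hence, as $q\to\infty$,*
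$$\rho_\pm\sim2\sqrt{\pi q}\,\log q\quad\text{(standardized variant L)},\qquad \rho_\pm\sim(4\log2)\,q\,2^q\quad\text{(variant S)}.$$

*Proof.* **Step 1: votes for a weak edge.** Suppose that $J\to\infty$, $h\to\infty$, and $m_J=h/\sqrt J\to m\in[0,\infty]$. The claim is that, under drift $he_1$, the vote share of coordinate 1 tends in probability to $\Phi(m/2)$.

Every training set and inner subsample has length at least $1/4$ and consists of at most three intervals. So $Z(R)=he_1+O_p(1)$ uniformly over these sets. With probability tending to one, all folds rank coordinate 1 first. Also $Y_j=m_J(e_1+o_p(1))$ uniformly in $j$.

Write $W_j=m_Je_1+\xi_j$. Uniformly over folds and candidates containing 1,
$$\frac{G_j(S)}{2m_J}=\xi_{j1}+\frac{m_J}2+o_p(1)\big(|\xi_j|+m_J\big).$$
The claim follows from the law of large numbers. It holds for every coordinate in the same way.

**Step 2: the upper bound.** Fix $x<u$ and $m>2z(x)$. Take
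$$\gamma=1-x,\qquad J=\Big\lceil\frac{\log(2^qq!/\alpha)}{\operatorname{kl}(x,u)}\Big\rceil,\qquad h=m\sqrt J.$$
Proposition 4.3(ii) and Step 1 give (4.3) for small $\alpha$. Thus $\rho_+\le m^2/(2\operatorname{kl}(x,u))$. Let $m\downarrow2z(x)$.

**Step 3: unanimous errors.** The claim is that
$$\liminf_{J\to\infty}J^{-1}\log\operatorname{err}(J,1)\ge-\kappa(u).\tag{4.4}$$
The idea is to exclude the abstention region from every test block while keeping the training estimates small.

Take a piecewise linear path $f$ from Lemma 4.2, relabeled so that its ranking is $1,\dots,q$. Put $d=f(1)$, and choose $f$ so that $u'=p(d)<1/2$. The compact sets
$$C_n=\Big\{w:\ |w|\le n,\ \max_k\sum_{i\le k}d_iw_i\ge1/n\Big\}$$
increase to $K(d)^c$. So the functions $\psi_n(v)=\log\mathbb E[e^{v'\xi};\,\xi\in C_n]$ increase to
$$\psi(v)=\frac{|v|^2}2+\log\mathbb P\big(\xi+v\notin K(d)\big)\ \ge\ \frac{|v|^2}2+\log\Phi\big(z(u')-|v|\big)\ \ge\ -\kappa(u').$$
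The first inequality is the Neyman–Pearson lemma.

Since $q\ge2$, the set $K(d)^c\cap-K(d)^c$ is open and nonempty. For large $n$, $C_n$ therefore contains a pair of opposite balls, and $\psi_n$ tends to infinity as $|v|\to\infty$. Monotonicity and Dini's theorem give $\min\psi_n\to\min\psi\ge-\kappa(u')$.

Fix a large $n$. Let $Q_v$ have density $e^{v'w-\psi_n(v)}\mathbf 1\{w\in C_n\}$ relative to $N(0,I_q)$. Its mean is $\nabla\psi_n(v)$, and $\nabla^2\psi_n$ is positive definite. By the inverse function theorem, every sufficiently small mean is attained by some $Q_v$. As that mean tends to zero, the relative entropy $v'\nabla\psi_n(v)-\psi_n(v)$ tends to $-\min\psi_n$.

For small $\epsilon>0$, define a law $Q$ for $\mathbb B$ as follows. The $W_j$ are independent, and $W_j$ has the tilted law with mean $\epsilon f'((j-1)/J)$, where $f'$ is the right derivative. The Brownian bridges within blocks are unchanged.

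Under $Q$, $\mathbb B/\sqrt J\to\epsilon f$ uniformly, in probability. So with probability tending to one all folds use the ranking of $f$, and $Y_j\to\epsilon d$ uniformly in $j$. Since every $W_j$ lies in $C_n$,
$$\min_j\max_kG_j(\{1,\dots,k\})\ge\frac{2\epsilon}n-\epsilon^2|d|^2-o_p(1).$$
For small $\epsilon$, therefore, all folds select coordinate 1 with $Q$-probability tending to one.

The quantity $\log(dQ/d\mathbb P)$ is a sum of $J$ bounded independent terms. Under $Q$ their means are at most $-\min\psi_n+\eta(\epsilon)$, where $\eta(\epsilon)\to0$ as $\epsilon\to0$. The law of large numbers and the change of measure give
$$\liminf J^{-1}\log\operatorname{err}(J,1)\ge\min\psi_n-\eta(\epsilon).$$
Letting $\epsilon\to0$, then $n\to\infty$, then $u'\downarrow u$ proves (4.4).

**Step 4: the lower bound.** Let $\alpha\to0$ along any sequence of triples $(J,\gamma,h)$ satisfying (4.3). Then $h\ge z(\alpha)\to\infty$. Proposition 4.3(i) forces $J\to\infty$. Proposition 4.3(iii), with monotonicity in $\gamma$, forces $\liminf\gamma\ge1-u$.

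By Step 1, every limit point $m$ of $h/\sqrt J$ has $\Phi(m/2)\ge1-u$. Thus $h^2\ge(4z(u)^2-o(1))J$. By (4.4),
$$\log(1/\alpha)\le-\log\operatorname{err}(J,1)\le(\kappa(u)+o(1))J.$$
Dividing gives the lower bound.

**Step 5: small $u$.** One has $z(u)^2\sim2\log(1/u)$. For $x=u/\log(1/u)$, one has $z(x)\sim z(u)$ and $\operatorname{kl}(x,u)\sim u$. It remains to show that $\kappa(u)\sim u$.

Write $z=z(u)\ge1$ and $g(s)=-\log\Phi(z-s)-s^2/2$. This function is concave because $(-\log\Phi)''<1$. On $[0,1]$ it satisfies $g'(s)\le2\phi(z-1)-s$, which is negative at $s=1$. Hence
$$g(0)\le\kappa(u)\le g(0)+2\phi(z-1)^2.$$
Finally, $g(0)=-\log(1-u)\sim u$ and $\phi(z-1)^2=o(u)$. $\square$

For the standardized variant L with $q=100$, the lower bound already exceeds 70.

### 4.3 Voting on one edge at a time

The growth with $q$ can be removed while keeping the vote. Let fold $j$ vote for an edge when the full model has a larger test log-likelihood than the full model without that edge. Both models are fitted on the training set.

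The refit expansions in Proposition 3.1 apply unchanged. Each edge of $S_0$ receives every vote with probability tending to one. Indeed, by (3.1) and concavity, the test log-likelihood at a fixed distance from $\theta^0$ falls below its value at $\theta^0$ by a diverging amount. In the limit, fold $j$ votes for an absent edge $i$ exactly when $2Y_{ji}W_{ji}>Y_{ji}^2$.

**Proposition 4.5.** *For this edgewise vote, $\rho_+\le2\pi-3$ for every $q$.*

*Proof.* Consider one coordinate with fixed drift $h$, and write $W_j=h/\sqrt J+\xi_j$. Put
$$N_J=J^{-1/2}\sum_j\xi_j,\qquad V_J=J^{-1/2}\sum_j\big(\mathbf 1\{\xi_j>0\}-\tfrac12\big).$$
Then $Z=h+N_J$, and $Y_j=Z/\sqrt J+o_p(J^{-1/2})$ uniformly in $j$.

When $Z>0$, apart from an event of vanishing probability, fold $j$ votes exactly when $\xi_j>(Z/2-h+o_p(1))/\sqrt J$. The inequality is reversed when $Z<0$. By asymptotic equicontinuity of the empirical process,
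$$\sqrt J\,\big(\text{vote share}-\tfrac12\big)=\operatorname{sign}(Z)\Big\{\frac{\phi(0)h}2+V_J-\frac{\phi(0)N_J}2\Big\}+o_p(1).$$
Since $\operatorname{cov}(V_J,N_J)=\phi(0)$, the variance of the term in braces is
$$\tfrac14-\tfrac34\phi(0)^2=\frac{2\pi-3}{8\pi}.$$
Multiplied by $\sqrt{8\pi}=2/\phi(0)$, that term converges in law to $N(h,\,2\pi-3)$.

Take $x=\sqrt{2\pi-3}\,z(\alpha/4q)$ and $\gamma=\frac12+x/\sqrt{8\pi J}$. As $J\to\infty$, the limiting error probability is at most $\alpha/2$. At $h=x+\sqrt{2\pi-3}$, the limiting power is at least $\Phi(1)-\Phi(-h)$, which exceeds $1/2$ for small $\alpha$. So (4.3) holds for large $J$. Finally, $h^2\sim(2\pi-3)\,2\log(1/\alpha)$. $\square$

### 4.4 Thresholds in growing dimension

This section concerns the standardized variant L, so one may take $c_i=1$. Put
$$\delta=\sqrt{\frac{\log(2q)}{\min(J,q)}}.$$

**Proposition 4.6** *(Tolerable dissent). For the standardized variant L:*

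*(i) There is an absolute constant $C$ such that, for all $J\ge2$, $q\ge1$ and $\gamma<1$,*
$$\operatorname{err}(J,\gamma)\ge1-\frac{C\delta}{1-\gamma}.$$

*(ii) Along any sequence with $\max(J,q)\to\infty$, $\gamma\ge1/2$ and $(1-\gamma)/\delta\to0$, one has $\operatorname{err}(J,\gamma)\to0$.*

*Consequently, as $J\to\infty$, $\sup_q\operatorname{err}(J,\gamma)$ tends to $0$ if $(1-\gamma)J/\sqrt{J\log J}\to0$. It tends to $1$ if this ratio tends to infinity.*

*Proof.* Let $y_1\ge\dots\ge y_q$ be the ordered values of $|Y_{1i}|$. Given $Y_1$, the exponentiated half-gains along the ranking of fold 1 form a martingale with mean one,
$$L_k=\exp\Big\{\sum_{i\le k}\big(y_i\xi_i-y_i^2/2\big)\Big\}.$$
Up to a null set, the fold abstains on the event $F=\{L_k\le1\text{ for all }k\}$. The proof uses Harris's (1960) inequality: decreasing functions of independent variables are nonnegatively correlated.

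**Part (i).** Let $i^*$ maximize $|Z_i|$. By Markov's inequality,
$$\mathbb P(i^*\notin\hat S)\le\frac{\mathbb P(i^*\notin S_1)}{1-\gamma}.$$
Fold 1 omits $i^*$ only if it abstains or ranks another coordinate first. It suffices to bound both probabilities by a multiple of $\delta$.

*Abstention.* Condition on $Y_1$, suppose $y_1\le1$, and put $V=\sum_iy_i^2$. Let $k^*$ be the first $k$ with $L_k>1$. Optional stopping gives
$$\mathbb E[1-L_q;\,F]=\mathbb E[L_{k^*}-1;\,F^c].$$
For $x\ge0$, the law of $\xi-x$ given $\xi>x$ is stochastically smaller than that of $|\xi|$. The right side is therefore at most $\mathbb Ee^{y_1|\xi|}-1\le Cy_1$. By Harris's inequality, the left side is at least
$$\mathbb P(F)\,\mathbb E(1-L_q)^+=\mathbb P(F)\big(2\Phi(\sqrt V/2)-1\big).$$
Thus $\mathbb P(F\mid Y_1)\le C(y_1+y_1/\sqrt V)$. This also holds trivially when $y_1>1$.

Now $\mathbb Ey_1\le\sqrt{2\log(2q)/(J-1)}$. The norm and direction of a standard Gaussian vector are independent, so
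$$\mathbb E\frac{y_1}{\sqrt V}=\frac{\mathbb E\|\xi\|_\infty}{\mathbb E\|\xi\|_2}\le C\sqrt{\frac{\log(2q)}q}.$$
Hence $\mathbb P(F)\le C\delta$.

*A change of leader.* The vector $Z'=\sqrt{J-1}\,Y_1$ is standard normal and has correlation $r=\sqrt{1-1/J}$ with $Z$. Put $Z''=rZ'+\xi/\sqrt J$, with $\xi$ independent of the data. Let $v$ and $v'$ be the signed basis vectors maximizing the inner product with $Z$ and with $Z'$. Since $\mathbb E(Z''\mid Z)=r^2Z$,
$$\frac{\mathbb E\|Z\|_\infty}J=\mathbb E\big[\|Z''\|_\infty-\langle v,Z''\rangle\big]\ \ge\ \frac{\mathbb E\langle v'-v,\xi\rangle^+}{\sqrt J}\ \ge\ \frac{\mathbb P(v\ne v')}{\sqrt{\pi J}}.$$
The first inequality uses $\langle v'-v,Z'\rangle\ge0$. So $\mathbb P(v\ne v')\le\sqrt{2\pi\log(2q)/J}$, which completes part (i).

**Part (ii).** Passing to subsequences leaves two cases.

If $\log(2q)/J\to\infty$, then $y_1\to\infty$ in probability. The maximal inequality for nonnegative martingales gives
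$$\mathbb P(F^c\mid Y_1)\le\mathbb E\min(1,L_1)\le\mathbb E\sqrt{L_1}=e^{-y_1^2/8}.$$
By Markov's inequality, $\operatorname{err}\le2\,\mathbb P(F^c)\to0$.

In the remaining case $\log(2q)\le C_0J$ for a constant $C_0$, and $J\to\infty$.

*Concentration of the vote.* Let $N$ be the number of abstaining folds, and put $P_Z=\mathbb P(F\mid Z)$. Given $Z$, the decision of fold $j$ depends only on $W_j$. The vectors $W_j$ are conditionally Gaussian with pairwise correlation $-1/(J-1)$ in each coordinate. Expansion in Hermite polynomials bounds the conditional covariance of two abstention indicators by $P_Z/(J-1)$. Therefore
$$\mathbb E(N\mid Z)=JP_Z,\qquad \operatorname{var}(N\mid Z)\le2JP_Z.$$
Since $J\delta\to\infty$ and $1-\gamma=o(\delta)$, Chebyshev's inequality reduces the problem to the following statement:
$$\text{for each }\epsilon>0\text{ there is }c>0\text{ with }\ \mathbb P(P_Z\ge c\delta)\ge1-\epsilon.\tag{4.5}$$

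*The leading coordinates.* Fix a large constant $\Delta$. If $q\le\Delta J$, put $\tau_0=0$. Otherwise choose $\tau_0$ so that $q\,\mathbb E[\xi^2;|\xi|>\tau_0]=\Delta J$. Define
$$\mathcal L=\{i:|Z_i|>\tau_0\},\qquad x=Z/\sqrt J,\qquad V=\sum_{i\in\mathcal L}x_i^2.$$
Then $\mathbb EV=\min(q/J,\Delta)$.

When $\tau_0>0$, Gaussian tail bounds give $\tau_0^2\le C\log(2q)$. Integration by parts gives
$$\mathbb E[\xi^4;|\xi|>\tau_0]\le(\tau_0^2+3)\,\mathbb E[\xi^2;|\xi|>\tau_0].$$
Hence $\operatorname{var}V\le C_1\Delta$, with $C_1$ depending only on $C_0$. Outside an event whose probability tends to zero as $\Delta\to\infty$, uniformly in $J$ and $q$,
$$V\le\Delta\,\mathbb EV,\qquad \|Z\|_\infty^2\ge\frac{\log(2q)}\Delta,\qquad V\ge1\ \text{ if }\tau_0>0.\tag{4.6}$$

*The other coordinates.* Let $\Gamma$ be the maximum of $G_1(S\setminus\mathcal L)/2$ over the candidates $S$ of fold 1. Condition on $Y_1$. Along the ranking, $\exp\{G_1(S\setminus\mathcal L)/2\}$ is a product of independent factors. The factor with $Y_{1i}=y$ has mean
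$$\mathbb P\big(|Jy+\xi|\le\sqrt J\tau_0\big)+\mathbb P\big(|(J-1)y+\xi|>\sqrt J\tau_0\big)\le1.$$
The product is thus a supermartingale, and $\mathbb P(\Gamma\ge\Delta)\le e^{-\Delta}$. So $\mathbb P(\Gamma<\Delta\mid Z)\ge1/2$ outside an event of probability at most $2e^{-\Delta}$.

*A sufficient event for abstention.* Order $\mathcal L$ by decreasing $|x_i|$. Let $E_1$ be the event that all partial sums of $x_iW_{1i}$ over $\mathcal L$ are nonpositive. Let $E_2$ be the event that the total is at most $-\Delta$.

Consider a nonempty candidate with cutoff $\tau$, as in (4.1). If $\tau\ge\sqrt J\tau_0$, then (4.2) makes its gain negative on $E_1$. If $\tau<\sqrt J\tau_0$, applying (4.1) only to the coordinates in $\mathcal L$ gives
$$\frac{G_1(S)}2\le\frac J{J-1}\sum_{i\in\mathcal L}x_iW_{1i}+\Gamma.$$
So the fold abstains on $E_1\cap E_2\cap\{\Gamma<\Delta\}$. When $\tau_0=0$, the event $E_1$ alone suffices.

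Given $Z$, the $W_{1i}$ are independent $N(x_i,r^2)$, where $r^2=1-1/J\ge1/2$. Since $\Gamma$ depends only on those with $i\notin\mathcal L$, it is conditionally independent of $E_1\cap E_2$. The events $E_1$ and $E_2$ are positively correlated by Harris's inequality. When $\tau_0>0$, (4.6) gives $1\le V\le\Delta^2$. Then $\mathbb P(E_2\mid Z)$ is bounded below by a positive constant depending only on $\Delta$. It remains to bound $\mathbb P(E_1\mid Z)$.

*Persistence.* The partial sums have the law of $t+r\beta(t)$ at times in $[t_1,V]$, where $\beta$ is a standard Brownian motion and $t_1=\|Z\|_\infty^2/J$. Let $H$ be the event that $\beta<0$ throughout $[t_1,V]$. The arcsine law and optional stopping give
$$\mathbb P(H)=\frac1\pi\arcsin\sqrt{\frac{t_1}V}\ \ge\ \frac1\pi\sqrt{\frac{t_1}V},\qquad \mathbb E[-\beta(V);\,H]=\sqrt{\frac{t_1}{2\pi}}.$$
Thus $\mathbb E[-\beta(V)\mid H]\le\sqrt{\pi V/2}$. By the Cameron–Martin formula and Jensen's inequality,
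$$\mathbb P(E_1\mid Z)\ \ge\ \mathbb E\big[e^{\beta(V)/r-V/(2r^2)};\,H\big]\ \ge\ \frac1\pi\sqrt{\frac{t_1}V}\;e^{-V-\sqrt{\pi V}}.$$
Under (4.6), $V\le\Delta^2$ and $t_1/V\ge\delta^2/\Delta^3$. Taking $\Delta$ large proves (4.5), and hence part (ii).

For fixed $J$, $\delta$ is smallest at $q=J$, where it equals $\sqrt{\log(2J)/J}$. The final assertion follows by applying (ii) to an arbitrary sequence of dimensions and (i) to $q=J$. $\square$

## 5 Discussion

**Findings.** For unbranched processes, model aggregation can remove the inconsistency of cross validation even though its test sets are small. Taking $T\to\infty$ and then $J\to\infty$, it recovers the support exactly when $\gamma\ge1-u$.

The threshold is high because the first false edge on the path receives a vote whenever any longer candidate wins. A fold avoids that edge only if a whole random walk stays negative. Support aggregation allows orderings with rapidly increasing steps, which makes the threshold higher still. The same persistence probability determines the extra data required at small error levels. Edgewise voting avoids the random walk, and its cost does not grow with $q$.

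**Challenges encountered.** The series length tends to infinity before $J$ or $q$, so the results are not finite-sample bounds for the Poisson model. The lower bounds rule out better guarantees for any class of processes containing the unbranched ones. The positive results are not proved for networks with branching. Only Proposition 4.3(i) and the bound (4.4) cover a threshold tuned from the data.

The critical threshold and the cost in Proposition 4.4 are determined by rare configurations and by many folds. They do not contradict the favorable simulations with 10–20 folds. They show that those gains cannot be extended cheaply to very small error rates by adding folds.

**Future work.** Two questions remain open. The first is whether a non-diagonal information matrix can lower the critical threshold below $1-u_q$. The second is whether the transition at $\sqrt{J\log J}$ dissenting folds has a sharp constant.
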